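# Exact Almost Sure Rates for Online Physical Watermark Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the optimal physical watermark for replay attack detection can be learned online. The plant is an unknown stable linear Gaussian system, the optimal watermark covariance $U_*$ is unique, and no attack occurs during learning. Liu, Mo, Yan, Xie and Johansson obtained the almost sure rate $k^{-1/3+\epsilon}$ for the applied covariance $U_k$, assuming that the state matrix is diagonalizable with a known number of distinct eigenvalues. We give an algorithm that needs neither assumption and for which $\limsup_k (k/\log\log k)^{1/3}\|U_k-U_*\|_F$ equals an explicit finite constant. For plants with at least two inputs and nondegenerate noise we prove a converse: any online scheme can achieve a better order only on a null set of input matrices. If the state matrix is cyclic, the same is true of the constant. For the exploration term $k^{-\beta}I$ of Liu et al., our estimate of $U_*$ obeys an exact law of the iterated logarithm when $\beta<1/2$, and a dithered estimate raises their exponent from $(1-\beta)/2$ to $1/4$ when $\beta>1/2$. In each case, the detection statistic for the applied covariance is learned at rate $k^{-1/2+\epsilon}$.

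## I. Introduction

A cyber-physical system acts on sensor data that travel over a network. An adversary who records these data and later plays them back can hide the state of the plant without knowing its model. Physical watermarking counters this attack by adding a private random input and testing whether the measurements respond to it. The best watermark and the corresponding detector depend on the plant, so for an unknown plant both must be learned during operation.

The optimal watermark covariance has rank one. It therefore does not excite all the input directions needed to compute it, and any excitation added for learning moves the watermark away from the optimum. We determine the convergence rate that results from this conflict.

### Literature Review

Watermarking against replay attacks was introduced by Mo and Sinopoli [2], and its optimal design was developed in [3], [4]. Later work treats general sensor attacks [5], uncertain noise covariances [6] and sequential detection [7].

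The closest work is that of Liu, Mo, Yan, Xie and Johansson [1], which extends [8]. They apply the covariance $U_k=U_{k,*}+\delta(k+1)^{-\beta}I$, where $0<\beta<1$ and $U_{k,*}$ is a rank-one estimate of $U_*$. Their main theorem [1, Theorem 3] bounds the errors of $U_{k,*}$ and of the detection statistic by $o(k^{-(1-\beta)/2+\epsilon})$ almost surely. The choice $\beta=1/3$ gives $U_k-U_*=o(k^{-1/3+\epsilon})$. The theorem requires a diagonalizable state matrix with a known number of distinct eigenvalues. They leave open the exact rate and whether other identification methods converge faster. We know of no later improvement or converse.

Related questions arise in adaptive linear quadratic control. Wang and Janson [9] derive exact limits in distribution under decaying exploration. They observe that the directions excited by the optimal policy are learned at rate $k^{-1/2}$, an effect that we also use. Optimal regret rates are studied in [10], [11], and sharp regret constants for a scalar probing model in [12]. These results do not concern the almost sure error of the applied covariance. The need for an iterated logarithm in sequential inference goes back to Farrell [13]; see [14] for time-uniform estimation.

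Several of our tools are borrowed. Weighted reduction of a high-order model follows Wahlberg [16], and Hankel methods for unknown order appear in [17]. We use self-normalization as in [18], [19], and a dither of size about $k^{-1/4}$ as in dynamic pricing [20]. Proving a lower bound outside a null set by means of a prior is an idea of Le Cam [15].

### Contributions

We assume a stable plant, a unique optimal covariance and attack-free learning. The contributions are as follows.

1. We give an algorithm that needs neither diagonalizability nor any knowledge of the order. Its covariance converges at rate $(\log\log k/k)^{1/3}$, and we compute the exact constant.
2. For the exploration term of [1], our estimator satisfies an exact law of the iterated logarithm if $\beta<1/2$. With a dither, it attains $(\log\log k/k)^{1/4}$ if $\beta\ge 1/2$. The detection statistic for the applied covariance is always learned with exponent $1/2$.
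3. With at least two inputs and nondegenerate noise, these three covariance rates can be beaten only on a null set of input matrices. The first converse covers all online schemes, and the other two cover all schemes of the form used in [1]. For cyclic state matrices, the two constants are optimal in the same sense.

### Outline of the Paper

Section II describes the model. Section III recalls the optimal watermark and computes its sensitivity to the plant. Section IV contains the algorithm and the main theorems. Section V evaluates the constants in an example, and Section VI concludes. The two theorems are proved in the appendices.

### Notations

The spectral norm, Frobenius norm and pseudo-inverse are $\|\cdot\|$, $\|\cdot\|_F$ and $(\cdot)^+$. Matrix inequalities refer to the semidefinite order. A matrix is *cyclic* if each eigenvalue has geometric multiplicity one. Following [1], we write $x_k=\mathcal C(\alpha)$ if almost surely $\|x_k\|=O(k^{\alpha+\epsilon})$ for every $\epsilon>0$. Implied constants may depend on the sample path. We put
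$$\ell_k=\log\log(k+16),\qquad r_k=\Big(\frac{\ell_k}{k+1}\Big)^{1/3},\qquad \rho_k=\Big(\frac{\ell_k}{k+1}\Big)^{1/4}.$$
Finite block matrices are padded with zeros when compared with operators on square-summable sequences.

## II. Problem Formulation

We use the model of [1]:
$$x_k=Ax_{k-1}+B\phi_k+w_k,\qquad y_k=Cx_k+v_k. \tag{1}$$
Here $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $\phi_k\in\mathbb R^p$ is the watermark. The variables $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $x_{-1}\sim\mathcal N(0,\Sigma)$ are independent, with $Q,R\ge0$ and $\Sigma=A\Sigma A^T+Q$.

**Assumption 1.** $A$ is strictly stable, $(A,C)$ is observable, $(A,B)$ is controllable, and $\mathcal W=C\Sigma C^T+R>0$.

The last condition is implicit in [1], where $\mathcal W$ is inverted.

An *online scheme* applies
$$\phi_k=U_k^{1/2}\zeta_k, \tag{2}$$
where the $\zeta_k\sim\mathcal N(0,I)$ are independent of each other and of the plant noise. The matrix $U_k\ge0$ may be any measurable function of $(y_t,\zeta_t)_{t<k}$ and an independent random seed. We set $\phi_k=0$ for $k<0$ and $S_k=\sum_{t=0}^kU_t$.

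In a replay attack, the operator receives an earlier measurement in place of $y_k$. Our goal is to learn the best covariance and detector for this attack as fast as possible.

## III. Physical Watermark for Systems with Known Parameters

### A. Physical Watermark Scheme

This subsection recalls results from [1, Section III]. Let $H_\tau=CA^\tau B$ for $\tau\ge0$ and $H_\tau=0$ for $\tau<0$. Without an attack,
$$y_k=\varphi_k+\vartheta_k,\qquad \varphi_k=\sum_{\tau\ge0}H_\tau\phi_{k-\tau}. \tag{3}$$
The process $\vartheta$ is stationary Gaussian with covariance $\mathcal W$, and we extend it to negative times. For a watermark of covariance $U$, put $\mathcal U(U)=\sum_{\tau\ge0}H_\tau UH_\tau^T$. The Neyman–Pearson statistic is
$$g_k(U)=(y_k-\varphi_k)^T\mathcal W^{-1}(y_k-\varphi_k)-y_k^T\big(\mathcal W+\mathcal U(U)\big)^{-1}y_k. \tag{4}$$

Let $X=\begin{bmatrix}X_{yy}&X_{y\phi}\\X_{\phi y}&X_{\phi\phi}\end{bmatrix}>0$ be the LQG weight and $\delta>0$ the tolerated loss. The optimal covariance is
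$$U_*=\arg\max\{\operatorname{tr}(U\mathcal P):U\ge0,\ \operatorname{tr}(U\mathcal X)\le\delta\}, \tag{5}$$
where
$$\mathcal P=\sum_{\tau\ge0}H_\tau^T\mathcal W^{-1}H_\tau,\qquad \mathcal X=\sum_{\tau\ge0}H_\tau^TX_{yy}H_\tau+H_0^TX_{y\phi}+X_{\phi y}H_0+X_{\phi\phi}. \tag{6}$$
Let $\lambda>0$ be the largest eigenvalue of $\mathcal X^{-1}\mathcal P$. The optimum is unique exactly when $\lambda$ is simple. In that case $U_*=zz^T$, where $\mathcal Pz=\lambda\mathcal Xz$ and $z^T\mathcal Xz=\delta$.

### B. Sensitivity of the Optimal Watermark

Suppose that $\lambda$ is simple. Let $(\lambda_i,u_i)$, $2\le i\le p$, be the other eigenpairs, with the $u_i$ orthonormal with respect to $\mathcal X$. Let $P$ be the orthogonal projector onto $z^\perp$.

Let $\mathcal O$ be the block column, indexed by $\tau\in\mathbb Z$, with blocks $CA^\tau$ for $\tau\ge0$ and zero otherwise. Then $\mathbf H=\mathcal OB$ is the stack of the $H_\tau$. Define a sequence $a=(a_\tau)$ and two matrices by
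$$\begin{gathered}a_\tau=(\mathcal W^{-1}-\lambda X_{yy})H_\tau z-\lambda\mathbf 1_{\{\tau=0\}}X_{y\phi}z,\\ D=\sum_{i=2}^p\frac{u_iu_i^T}{\lambda-\lambda_i},\qquad M=2PD\big(\|z\|^2I+zz^T\big)DP.\end{gathered} \tag{7}$$

**Lemma 1.** With a local choice of sign, $z$ is a smooth function of $(\mathbf H,\mathcal W)$. Its value $z'$ at a nearby point $(\mathbf H+\boldsymbol\Delta,\mathcal W')$ satisfies
$$z'-z=D\boldsymbol\Delta^Ta+O\big(\|\boldsymbol\Delta z\|+\|\mathcal W'-\mathcal W\|+\|\boldsymbol\Delta\|^2\big). \tag{8}$$
Moreover, $\|z(Du)^T+(Du)z^T\|_F^2=u^TMu>0$ for every nonzero $u\perp z$.

*Proof.* Smoothness holds because $\lambda$ is simple. Differentiating $(\mathcal P-\lambda\mathcal X)z=0$ and $z^T\mathcal Xz=\delta$ gives
$$dz=D(d\mathcal P-\lambda\,d\mathcal X)z-\frac{z^T(d\mathcal X)z}{2\delta}\,z.$$
By (6), $(d\mathcal P-\lambda\,d\mathcal X)z=\boldsymbol\Delta^Ta+O(\|\boldsymbol\Delta z\|+\|\mathcal W'-\mathcal W\|)$ and $z^T(d\mathcal X)z=O(\|\boldsymbol\Delta z\|)$. This proves (8).

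The formula for the norm follows from $\|ze^T+ez^T\|_F^2=2\|z\|^2\|e\|^2+2(z^Te)^2$. The kernel of $D$ is spanned by $\mathcal Xz\notin z^\perp$, which gives positivity. ∎

Let $\Gamma_h=\mathbb E\,\vartheta_{t+h}\vartheta_t^T$ and $\Gamma=[\Gamma_{s-t}]_{s,t\in\mathbb Z}$. We call the noise *nondegenerate* if the spectral density of $\vartheta$ is positive definite at every frequency. This holds whenever $R>0$. The density is rational, so in this case $\Gamma^{-1}$ is a bounded block Toeplitz operator with exponentially decaying blocks. Put $\xi=\mathcal O^Ta$ and, for nondegenerate noise,
$$\mathcal I=\mathcal O^T\Gamma^{-1}\mathcal O>0,\qquad \nu_*=\xi^T\mathcal I^{-1}\xi. \tag{9}$$
We call the plant *regular* if the noise is nondegenerate and $(A,Bz)$ is controllable, and we set
$$\nu=\begin{cases}\nu_*&\text{if the plant is regular},\\ a^T\Gamma a&\text{otherwise}.\end{cases} \tag{10}$$

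For fixed $A,C,Q,R,X,\delta$, let $\mathcal B$ be the open set of matrices $B$ for which Assumption 1 holds and $\lambda$ is simple.

**Lemma 2.** Let the noise be nondegenerate. Then $\nu_*>0$ for Lebesgue almost every $B\in\mathcal B$. If $A$ is cyclic, the plant is regular for almost every $B\in\mathcal B$.

*Proof.* The eigenvalue equation can be written as
$$B^T\xi=\lambda(X_{\phi y}CB+X_{\phi\phi})z. \tag{11}$$
Hence $\xi=0$ forces $\det(X_{\phi y}CB+X_{\phi\phi})=0$. This polynomial in $B$ is nonzero at $B=0$, so its zeros form a null set.

A cyclic $A$ has finitely many left eigenvectors up to scaling. By the Hautus test, if $(A,Bz)$ is not controllable, then $w^TBz=0$ for one of finitely many fixed real vectors $w\ne0$. Discard the null sets where $w^TB=0$ or $\xi=0$, and consider a zero of $B\mapsto w^TBz(B)$.

By Lemma 1, the derivative in the direction $\xi u^T$, $u\perp z$, is $\|\xi\|^2w^TBDu$. The vectors $Du$ and $z$ together span $\mathbb R^p$, so this derivative is nonzero for some $u$. The remaining zeros therefore lie on a smooth hypersurface, which is a null set. ∎

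## IV. Physical Watermark for Systems with Unknown Parameters

We keep three of the five conditions in [1, Assumption 2].

**Assumption 2.** The eigenvalue $\lambda$ is simple, no attack occurs during learning, and $X$ and $\delta$ are known.

### A. An Online Algorithm

At time $k$ we use the lag $L=L_k=\lceil\log^2(k+3)\rceil$ and the threshold $\theta_k=1/\log(k+3)$. For a block column $\mathbf G$, let $z[\mathbf G]$ be the normalized top eigenvector of Section III-A, computed with $(\mathbf G,\mathcal W_k)$ in place of $(\mathbf H,\mathcal W)$. Ties are broken by a fixed measurable rule.

**Algorithm 1.** Start from $z_{-1}=0$ and $E_{-1}=I$. For $k=0,1,\dots$:

1. Form $U_k$ by Design A, B or C, apply (2), and read $y_k$.
2. Compute the least squares estimate $\mathbf H_k$ and the noise estimates $\boldsymbol\Gamma_k$ and $\mathcal W_k$.
3. Compute the projection $\Pi_k$ and set $z_k=z[\Pi_k\mathbf H_k]$.
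4. Update the exploration matrix $E_k$ and the statistic $\hat g_k$.

The steps are specified below.

#### Generation of the Watermark Signal

In all three designs, $U_{k,*}=\hat z_k\hat z_k^T$. The first two have the form used in [1]:
$$U_k=U_{k,*}+\delta(k+1)^{-\beta}I. \tag{12}$$

*Design A* ($0<\beta<1/2$). Use (12) with $\hat z_k=z_{k-1}$.

*Design B* ($1/2\le\beta\le\infty$). Let $k_j=2pj^2$, and let $\omega_k$ run periodically through the $2p$ signed coordinate vectors of $\mathbb R^p$. Use (12) with
$$\hat z_k=z_{k_j-1}+\rho_{k_j}\omega_k,\qquad k_j\le k<k_{j+1}. \tag{13}$$
The value $\beta=\infty$ means that the second term of (12) is omitted.

*Design C.* Let $\hat z_k=z_{k-1}$ and
$$U_k=U_{k,*}+r_kE_{k-1}. \tag{14}$$

#### Inference on $H_\tau$, $\Gamma$ and $\mathcal W$

Let the block column $\mathbf H_k=[H_{k,\tau}]_{|\tau|\le L}$ be the minimum-norm minimizer of
$$\sum_{t=0}^{k-L}\Big\|y_t-\sum_{|\tau|\le L}H_{k,\tau}\phi_{t-\tau}\Big\|^2. \tag{15}$$
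The coefficients at negative lags estimate zero. We include them because their errors are correlated with the other errors, which the projection exploits.

Let $\hat\vartheta_t$ be the residuals of (15), set to zero outside $[0,k-L]$. Put
$$\Gamma_{k,h}=\frac1{k+1}\sum_t\hat\vartheta_{t+h}\hat\vartheta_t^T,\qquad \boldsymbol\Gamma_k=[\Gamma_{k,s-t}]_{|s|,|t|\le L}\ge0,\qquad \mathcal W_k=\Gamma_{k,0}+\frac{I}{k+1}.$$

#### Inference on the Range of $\mathcal O$

Let $\tilde z_k=z[\mathbf H_k]$. Form the matrix $\mathbf K_k$ with block rows $|\tau|\le L$ and columns $0\le j\le L$. Its $(\tau,j)$ block is $H_{k,\tau+j}\tilde z_k$ if $0\le\tau\le L-j$, and zero otherwise. Let $\mathbf V_k$ collect the left singular vectors of $\mathbf K_k$ whose singular values exceed $\theta_k$.

If $\boldsymbol\Gamma_k\ge\theta_kI$ and $\|(I-\mathbf V_k\mathbf V_k^T)\mathbf H_k\|\le\theta_k$, set
$$\Pi_k=\mathbf V_k\big(\mathbf V_k^T\boldsymbol\Gamma_k^{-1}\mathbf V_k\big)^{-1}\mathbf V_k^T\boldsymbol\Gamma_k^{-1}. \tag{16}$$
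If either test fails or $\mathbf V_k$ is empty, set $\Pi_k=I$.

#### Inference on the Exploration Matrix and $g_k$

Compute $a_k$ and $M_k$ from (7) at $(\Pi_k\mathbf H_k,\mathcal W_k)$, with $M_k=0$ if the top eigenvalue is multiple. Let $\nu_k=a_k^T\Pi_k\boldsymbol\Gamma_k\Pi_k^Ta_k$ and
$$E_k=\kappa_k\frac{M_k}{\|M_k\|_F}+\theta_kI,\qquad \kappa_k=\min\Big\{\big(\tfrac23\nu_k\|M_k\|_F\big)^{1/3},\ \theta_k^{-1}\Big\}, \tag{17}$$
with $0/0=0$. Finally, define $\hat g_k(U)$ by (4), with $\mathcal W$, $\varphi_k$ and $\mathcal U(U)$ replaced by
$$\mathcal W_k,\qquad \hat\varphi_k=\sum_{\tau=0}^LH_{k,\tau}\phi_{k-\tau},\qquad \mathcal U_k(U)=\sum_{\tau=0}^LH_{k,\tau}UH_{k,\tau}^T.$$

### B. Algorithm Properties

The first theorem gives the rates of Algorithm 1. It is proved in Appendix A.

**Theorem 1.** Under Assumptions 1 and 2, the following statements hold almost surely.

(a) For Design A,
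$$\limsup_{k\to\infty}\sqrt{\frac{k^{1-\beta}}{\log\log k}}\;\|U_{k,*}-U_*\|_F=\sqrt{\frac{2(1-\beta)\,\nu\,\|M\|}{\delta}}. \tag{18}$$

(b) For Design B,
$$\limsup_{k\to\infty}\Big(\frac{k}{\log\log k}\Big)^{1/4}\|U_{k,*}-U_*\|_F<\infty. \tag{19}$$

(c) For Design C,
$$\limsup_{k\to\infty}\Big(\frac{k}{\log\log k}\Big)^{1/3}\|U_k-U_*\|_F=\sqrt3\,\Big(\frac23\,\nu\,\|M\|_F\Big)^{1/3}. \tag{20}$$

(d) For each design, $\sup_{0\le U\le U_k}|\hat g_k(U)-g_k(U)|=\mathcal C(-1/2)$.

Part (d) covers both $U=U_k$ and $U=U_{k,*}$. The reference statistic in [1] is instead $g_k(U_*)$. Since $|g_k(U_{k,*})-g_k(U_*)|=O(\|y_k\|^2\|U_{k,*}-U_*\|)$ and $\|y_k\|^2=O(\log k)$, we obtain a direct comparison with [1, Theorem 3].

**Corollary 1.** Let Assumptions 1 and 2 hold and let $0<\beta<1$. Use Design A or B according to $\beta$. Then $U_{k,*}-U_*$ and $\hat g_k(U_{k,*})-g_k(U_*)$ are both $\mathcal C(-\gamma)$, with $\gamma=\max\{(1-\beta)/2,\ 1/4\}$.

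The second theorem is the converse. It is proved in Appendix B.

**Theorem 2.** Let $p\ge2$, and fix $A,C,Q,R,X,\delta$ with nondegenerate noise. Consider any online scheme, run without attack. It may depend on these quantities, but not on $B$. For almost every $B\in\mathcal B$, we have $\nu_*>0$ and the following statements hold almost surely.

(a) Suppose that the scheme has the form (12), where $U_{k,*}\ge0$ has rank at most one and $0<\beta<1/2$. Then the left side of (18) is at least $\sqrt{2(1-\beta)\nu_*\|M\|/\delta}$.

(b) If the scheme has this form with $1/2\le\beta\le\infty$, then the left side of (19) is positive.

(c) Whatever its form, the left side of (20) is at least $\sqrt3\,(\frac23\nu_*\|M\|_F)^{1/3}$.

Together with Lemma 2, this gives the following.

**Corollary 2.** In the setting of Theorem 2, a scheme in the corresponding class can improve the order in (18), (19) or (20) only for a null set of $B\in\mathcal B$. If $A$ is cyclic, the same holds for the constants in (18) and (20).

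**Remark 1.** A null set must be excluded, because the constant scheme $U_k=U_*(B_0)$ has no error at $B=B_0$. When $A$ is not cyclic, we prove optimality of the orders only.

**Remark 2.** Theorem 2 applies to the algorithm of [1]. Under its hypotheses, the exponent $(1-\beta)/2$ of that algorithm is exact for $\beta\le1/2$, and no identification method improves the exponent $1/3$ for $U_k$. We do not compute the constant of that algorithm.

Under the same hypotheses, no choice of $\beta$ in (12) attains the order in (20). For $\beta<1/3$ the exploration term is too large, and for $\beta\ge1/3$ this follows from parts (a) and (b).

## V. A Worked Example

Let $n=m=1$, $p\ge2$, $A=\alpha\in(-1,1)$, $C=1$, $B\ne0$, $R>0$ and $X=I$. The plant is regular. With $h=\|B\|^2/(1-\alpha^2)$, the vector $z$ is parallel to $B^T$ and $\|z\|^2=\delta/(1+h)$. Equations (7) and (11) give $M=2\|z\|^2P/\lambda^2$ and $\xi^2=\lambda^2\|z\|^2/\|B\|^2$. Parseval's identity gives
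$$\mathcal I^{-1}=\sqrt{\big(Q+R(1-\alpha)^2\big)\big(Q+R(1+\alpha)^2\big)}.$$
The constant in (20) is therefore
$$\sqrt3\left(\frac{4\sqrt{p-1}\;\delta^2}{3(1+h)^2\|B\|^2\,\mathcal I}\right)^{1/3}.$$

Without the projection (16), $\nu_*=\xi^2\mathcal I^{-1}$ would be replaced by
$$a^T\Gamma a=\xi^2\Big[Q\,\frac{1+\alpha^2}{1-\alpha^2}+R(1-\alpha^2)\Big].$$
For $Q=R=1$, this is about $4.5$ times larger at $\alpha=0.9$, and the ratio is unbounded as $\alpha\to1$.

## VI. Conclusion

For a stable plant with a unique optimal watermark and attack-free data, the optimal covariance can be approached at rate $(\log\log k/k)^{1/3}$ without knowledge of the order. With at least two inputs and nondegenerate noise, this order can be beaten only on a null set of input matrices. For cyclic $A$, the same is true of our constant. The results are asymptotic, and the algorithm stores past data. Finite-time bounds, recursive implementations and learning under attack remain open.

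## Appendix A: Proof of Theorem 1

### Preliminary Results

Let $\mathcal G_t$ be generated by the seed, $\zeta_0,\dots,\zeta_t$ and the *entire* sequence $\vartheta$. Given $\mathcal G_{t-1}$, the input $\phi_t$ has law $\mathcal N(0,U_t)$. We use three elementary facts.

- Powers of $L_k$ are $\mathcal C(0)$. The tail beyond $L_k$ of an exponentially decaying sequence is *negligible*, meaning $\mathcal C(\alpha)$ for every $\alpha$.
- Suppose that, for every $q$, polynomially many variables have $L^q$ norms uniformly $O(k^\alpha)$. Then their maximum is $\mathcal C(\alpha)$, by Markov's inequality and the Borel–Cantelli lemma.
- For a stationary Gaussian sequence with summable covariances, an average of $N$ consecutive lagged products has variance $O(1/N)$, uniformly in the lag. It is a Gaussian quadratic form, so its deviation from its mean is $O(N^{-1/2})$ in every $L^q$.

**Lemma 3.** For any online scheme, almost surely on $\{\sup_t\|U_t\|<\infty\}$, each of
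$$\sum_{t=0}^k\phi_t\vartheta_{t+h}^T\ \ (|h|\le k),\qquad \sum_{t=0}^k\phi_t\phi_{t-h}^T\ \ (1\le h\le k),\qquad \sum_{t=0}^k(\phi_t\phi_t^T-U_t)$$
is $\mathcal C(0)$, uniformly in $h$, after multiplication on the left by $(I+S_k)^{-1/2}$.

*Proof.* By switching the input off at the first time that $\|U_t\|>K$, we may assume $\|U_t\|\le K$ for a fixed integer $K$. Each column of each sum has the form $\sum_tU_t^{1/2}f_t$, where $f_t$ is a column of $\zeta_t\vartheta_{t+h}^T$, $\zeta_t\phi_{t-h}^T$ or $(\zeta_t\zeta_t^T-I)U_t^{1/2}$. These are $\mathcal G_t$-martingale differences, with all moments bounded uniformly in $t$ and $h$.

For deterministic $u$, consider the martingale
$$Y_k(u)=\sum_{t=0}^k\mathbf 1_{\{u^TS_tu\le4\}}\,u^TU_t^{1/2}f_t.$$
Its squared increments sum to at most $4\max_{t\le k}\|f_t\|^2$. Burkholder's inequality [22] gives $\mathbb E|Y_k(u)|^q\le c_q(k+1)$ for every $q\ge2$. Take a $k^{-2}$-net of the unit ball with $O(k^{2p})$ points. Since $q$ is arbitrary, the maximum of $|Y_k|$ over the net and over $h$ is $\mathcal C(0)$.

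Now let $u^T(I+S_k)u\le1$, and let $u'$ be the nearest net point. For large $k$ we have $\|S_k^{1/2}u'\|\le1+k^{-2}\sqrt{K(k+1)}\le2$, so every indicator in $Y_k(u')$ equals one. Replacing $u'$ by $u$ changes the sum by $\mathcal C(-1)$. Taking the supremum over $u$ proves the lemma. ∎

### Boundedness of $U_k$

For the rest of this appendix, set $\gamma=(1-\beta)/2$, $1/4$ and $1/3$ for Designs A, B and C, respectively. Thus $1/4\le\gamma<1/2$.

Every estimate of $\mathcal X$ is at least $X_{\phi\phi}-X_{\phi y}X_{yy}^{-1}X_{y\phi}>0$, as observed in [1]. Hence $z_k$ and $U_k$ are bounded. In Design B, the sum of $U_{t,*}$ over one period of the $j$th block $[k_j,k_{j+1})$ is
$$2p\,z_{k_j-1}z_{k_j-1}^T+2\rho_{k_j}^2I, \tag{21}$$
so $\|S_k^{-1}\|=O(1/(k\rho_k^2))$. In Design C, $\theta_kI\le E_k\le(\theta_k^{-1}+\theta_k)I$. All three designs therefore satisfy
$$S_k^{-1}=\mathcal C(-2\gamma),\qquad 0\le U_k-U_{k,*}=\mathcal C(2\gamma-1). \tag{22}$$
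In particular, Lemma 3 holds with $S_k$ in place of $I+S_k$.

### Convergence of $\mathbf H_k$, $\boldsymbol\Gamma_k$ and $\mathcal W_k$

Let $\boldsymbol\Delta_k=\mathbf H_k-\mathbf H$, and let $\mathbf N_k$ be the block column with blocks $\sum_{t=0}^k\vartheta_{t+\tau}\phi_t^T$, $|\tau|\le L$.

**Lemma 4.** We have $\mathbf N_kS_k^{-1/2}=\mathcal C(0)$ and
$$\boldsymbol\Delta_kS_k^{1/2}=\mathbf N_kS_k^{-1/2}+\mathcal C(-\gamma). \tag{23}$$
Moreover, $\boldsymbol\Gamma_k-[\Gamma_{s-t}]_{|s|,|t|\le L}$ and $\mathcal W_k-\mathcal W$ are $\mathcal C(-1/2)$.

*Proof.* The first claim follows from Lemma 3. Let $\Phi_t=[\phi_{t-\tau}]_{|\tau|\le L}$, $G=\sum_{t=0}^{k-L}\Phi_t\Phi_t^T$ and $\mathbf S=I\otimes S_k$. Up to transposition and $O(L)$ boundary terms of size $\mathcal C(0)$, each block of $G-\mathbf S$ is one of the sums in Lemma 3. By (22),
$$\mathbf S^{-1/2}G\,\mathbf S^{-1/2}=I+\mathcal C(-\gamma). \tag{24}$$

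Let $\Theta$ be the block row with blocks $H_{k,\tau}-H_\tau$, $|\tau|\le L$. The normal equations give $\Theta G=\sum_{t=0}^{k-L}\vartheta_t\Phi_t^T$, up to a negligible truncation error. The blocks on the right differ from those of $\mathbf N_k$ by $\mathcal C(0)$. Multiplying by $\mathbf S^{-1/2}$ and using (24) gives (23).

It follows that $\operatorname{tr}(\Theta G\Theta^T)=\mathcal C(0)$, and hence $\sum_{t=0}^{k-L}\|\hat\vartheta_t-\vartheta_t\|^2=\mathcal C(0)$. By Cauchy–Schwarz, replacing $\hat\vartheta$ by $\vartheta$ in $\Gamma_{k,h}$ changes it by $\mathcal C(-1/2)$, uniformly in $|h|\le2L$. The resulting sample covariances are $\Gamma_h+\mathcal C(-1/2)$ by the preliminary facts. ∎

### Convergence of $\Pi_k$ and $z_k$

Let $\Pi=\mathcal O\mathcal I^{-1}\mathcal O^T\Gamma^{-1}$ if the plant is regular, and $\Pi=I$ otherwise. The sequence $b=\Pi^Ta$ decays exponentially and satisfies $b^T\Gamma b=\nu$. Define
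$$\chi_t=\sum_{\tau\in\mathbb Z}b_\tau^T\vartheta_{t+\tau},\qquad \mu_k=\sum_{t=0}^k\chi_t\phi_t.$$
The process $\chi$ is stationary Gaussian, with variance $\nu$ and exponentially decaying covariances. The process $\mu$ is a $\mathcal G_k$-martingale with predictable variation $\langle\mu\rangle_k=\sum_{t\le k}\chi_t^2U_t$. In the analysis, each estimate of $z$ is given the sign that places it closest to $z$.

**Lemma 5.** We have $\nu_k\to\nu$, $M_k\to M$ and $\hat z_k-z=\mathcal C(-\gamma)$. Furthermore,
$$S_k^{-1/2}z=\mathcal C(-1/2),\qquad S_k^{-1/2}\mu_k=\mathcal C(0),\qquad z_k-z=DS_k^{-1}\mu_k+\mathcal C(-1/2). \tag{25}$$

*Proof.* Lemma 4 and (22) give $\boldsymbol\Delta_k=\mathcal C(-\gamma)$. Lemma 1 then gives $\tilde z_k-z=\mathcal C(-\gamma)$. Put $\mathbf K_k^\circ=\mathcal O[B\tilde z_k,\dots,A^LB\tilde z_k]$. Since $2\gamma\ge1/2$,
$$d_k:=\|\mathbf K_k-\mathbf K_k^\circ\|\le\mathcal C(0)\|\boldsymbol\Delta_kz\|+\mathcal C(-1/2)=\mathcal C(-\gamma). \tag{26}$$
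Thus $\mathbf K_k$ is within $\mathcal C(-\gamma)$ of the fixed finite-rank operator $\mathcal O[Bz,ABz,\dots]$. The threshold $\theta_k$ eventually selects exactly the rank of this operator.

We use the following form of Wedin's bound [23]. If an operator of rank $s$ has least nonzero singular value $\sigma$, a perturbation of norm $d\le\sigma/2$ moves the projector onto its top $s$ left singular vectors by $O(d/\sigma)$. Hence $\mathbf V_k\mathbf V_k^T$ converges to the projector onto $\mathcal O\mathcal K$, where $\mathcal K$ is the reachable subspace of $(A,Bz)$.

*The plant is not regular.* If $(A,Bz)$ is not controllable, then $\mathcal K$ is a proper invariant subspace of $A$. It cannot contain the range of $B$, because $(A,B)$ is controllable. Since $\mathcal O$ is injective, the second test before (16) eventually fails.

If the spectral density has a unit null vector $u$ at frequency $\omega$, consider the vector $(e^{i\omega s}u)_{|s|\le L}$. Its Rayleigh quotient for $\Gamma$ is
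$$\sum_{|h|\le2L}\Big(1-\frac{|h|}{2L+1}\Big)e^{-i\omega h}u^*\Gamma_hu=O(1/L)=o(\theta_k).$$
By Lemma 4, the first test eventually fails. In both cases $\Pi_k=I$ for all large $k$.

*The plant is regular.* For large $k$, the operator $\mathbf K_k^\circ$ has the same range as $\mathcal O$, and its $n$th singular value is bounded away from zero. By Wedin's bound,
$$\mathcal O_k:=\mathbf V_k\mathbf V_k^T\mathcal O=\mathcal O+O(d_k).$$
Both tests are therefore eventually passed, and $\mathbf V_k$ may be replaced by $\mathcal O_k$ in (16).

Let $F$ be the restriction of $\Gamma^{-1}\mathcal O$ to $|\tau|\le L$. Exponential decay and Lemma 4 give $\boldsymbol\Gamma_kF=\mathcal O_k+\mathcal C(-\gamma)$. Since $\boldsymbol\Gamma_k^{-1}$ is bounded, $\boldsymbol\Gamma_k^{-1}\mathcal O_k=\Gamma^{-1}\mathcal O+\mathcal C(-\gamma)$. Hence $\Pi_k=\Pi+\mathcal C(-\gamma)$. Also $\Pi_k\mathcal O_k=\mathcal O_k$, so
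$$\Pi_k\mathbf H-\mathbf H=(\Pi_k-I)(\mathcal O-\mathcal O_k)B=O(d_k).$$

*Conclusion.* In both cases, $\Pi_k\mathbf H_k-\mathbf H=\Pi\boldsymbol\Delta_k+O(d_k)+\mathcal C(-1/2)$. Continuity gives $M_k\to M$, $\Pi_k^Ta_k\to b$ and $\nu_k\to\nu$. Lemma 1 and (26) give
$$z_k-z=D\boldsymbol\Delta_k^Tb+\mathcal C(0)\|\boldsymbol\Delta_kz\|+\mathcal C(-1/2). \tag{27}$$
In particular, $z_k-z$ and $\hat z_k-z$ are $\mathcal C(-\gamma)$.

Summing $zz^T\le2\hat z_t\hat z_t^T+2\|\hat z_t-z\|^2I$ over $t\le k$ yields
$$(k+1)zz^T\le2S_k+2\sum_{t\le k}\|\hat z_t-z\|^2I. \tag{28}$$
By (22), the right side is at most $(2+\mathcal C(1-4\gamma))S_k$. Since $\gamma\ge1/4$, we get $S_k^{-1/2}z=\mathcal C(-1/2)$. Lemma 4 then gives $\boldsymbol\Delta_kz=\mathcal C(-1/2)$.

Finally, $\mathbf N_k^Tb-\mu_k$ is negligible. Thus $S_k^{-1/2}\mu_k=\mathcal C(0)$, and (23) gives $\boldsymbol\Delta_k^Tb=S_k^{-1}\mu_k+\mathcal C(-2\gamma)$. Substitution in (27) completes the proof. ∎

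### Convergence of $\hat g_k$

Let $k-L\le t\le k$. By (22), Lemma 5 and $-2\gamma\le2\gamma-1$, we have $U_t\le2zz^T+\mathcal C(2\gamma-1)I$. Equations (22) and (25) then give $S_k^{-1/2}U_t^{1/2}=\mathcal C(-1/2)$. By Lemma 4, $\boldsymbol\Delta_kU_t^{1/2}=\mathcal C(-1/2)$, uniformly in these $t$.

Hence $\hat\varphi_k-\varphi_k=\mathcal C(-1/2)$, and $\mathcal U_k(U)-\mathcal U(U)=\mathcal C(-1/2)$ uniformly over $0\le U\le U_k$. We also have $\mathcal W_k-\mathcal W=\mathcal C(-1/2)$ and $\mathcal W>0$, while $y_k$ and $\varphi_k$ are $\mathcal C(0)$. This proves part (d).

### Exact Rates for Designs A and C

Here $1/4<\gamma<1/2$. Put $\kappa=(\frac23\nu\|M\|_F)^{1/3}$. If $p=1$ or $\nu=0$, then $z_k-z=\mathcal C(-1/2)$ by (25), and $E_k\to0$. Both sides of (18) and (20) then vanish. Assume from now on that $p\ge2$ and $\nu>0$.

For Design A, put $\sigma_t=\delta(t+1)^{-\beta}$ and $E=P$. For Design C, put $\sigma_t=r_t$ and $E=\kappa M/\|M\|_F=\lim_kE_k$. Let $s_k=\sum_{t\le k}\sigma_t$, so that $s_k\sim k\sigma_k/(2\gamma)$. Since $\|P\hat z_t\|^2=\mathcal C(-2\gamma)=o(\sigma_t)$,
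$$PU_tP=\sigma_t(E+o(1)),\qquad PS_kP=s_k(E+o(1)). \tag{29}$$
For $u\perp z$, the ergodic theorem and summation by parts give $u^T\langle\mu\rangle_ku/s_k\to\nu\,u^TEu$.

We now use Stout's theorem [21]. Let $Y_t$ be martingale differences with predictable variation $V_k\to\infty$. If $|Y_k|\le K_k\sqrt{V_k/\log\log V_k}$ for a predictable sequence $K_k\to0$, then
$$\limsup_k\frac{\sum_{t\le k}Y_t}{\sqrt{2V_k\log\log V_k}}=1\quad\text{almost surely}.$$
Apply this to $Y_t=\chi_tu^T\phi_t\mathbf 1_{\{\|\zeta_t\|\le\log(t+3)\}}$. The truncation preserves the zero conditional mean, alters finitely many terms, and multiplies the conditional variances by $1+o(1)$. The increments have a predictable $\mathcal C(0)$ bound, while $s_k$ grows polynomially. Therefore
$$\limsup_k\frac{u^T\mu_k}{\sqrt{2s_k\ell_k}}=\sqrt{\nu\,u^TEu}\qquad(u\perp z). \tag{30}$$

Let $\psi_k=S_k^{-1}\mu_k$. By (25), $z^T\psi_k=\mathcal C(-1/2)$. By (22) and Lemma 5, $PS_kz=\mathcal C(\max\{1-\gamma,2\gamma\})$. Projecting $S_k\psi_k=\mu_k$ onto $z^\perp$ thus gives
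$$\psi_k=(PS_kP)^+\mu_k+\mathcal C\big(\max\{\tfrac12-3\gamma,-\tfrac12\}\big).$$
The remainder is $o(s_k^{-1/2})$, because $1/4<\gamma<1/2$. By (25), (29), (30) and Lemma 1,
$$\|z_kz_k^T-U_*\|_F=s_k^{-1}\|M^{1/2}E^+\mu_k\|+o\big(\sqrt{\ell_k/s_k}\big).$$
Apply (30) to $u=E^+M^{1/2}w$, with $w$ ranging over increasingly fine finite nets of the unit sphere. We obtain
$$\limsup_k\frac{s_k}{2\ell_k}\|z_kz_k^T-U_*\|_F^2=\nu\,\|M^{1/2}E^+M^{1/2}\|. \tag{31}$$

For Design A, $s_k\sim\delta k^{1-\beta}/(1-\beta)$ and the right side is $\nu\|M\|$. This proves (a).

For Design C, $2\ell_k/s_k\sim\frac43r_k^2$ and the right side is $\nu\|M\|_F/\kappa=\frac32\kappa^2$. With $e=\hat z_k-z$,
$$U_k-U_*=(ze^T+ez^T)+r_kE+o(r_k).$$
The first two terms are orthogonal in the Frobenius inner product, since $Ez=0$. Hence $\limsup_kr_k^{-2}\|U_k-U_*\|_F^2=2\kappa^2+\kappa^2$. This proves (c).

### Rate for Design B

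It suffices to show that $z_k-z=O(\rho_k)$ at the block ends $k=k_j-1$, and we restrict $k$ to these times. By (21) and (25),
$$\|z_k-z\|^2=O\Big(\frac{\mu_k^TS_k^{-1}\mu_k}{k\rho_k^2}\Big)+\mathcal C(-1). \tag{32}$$
By periodicity, each $U_t$ is at most a constant times the average of $U$ over its block. The block averages of $\chi_t^2$ converge to $\nu$ by the preliminary facts. Hence $\langle\mu\rangle_k\le O(1)S_k$.

For each $u$, the process $\exp(u^T\mu_t-\frac12u^T\langle\mu\rangle_tu)$ is a martingale with mean one. Fix $\Lambda>0$, average over $u\sim\mathcal N(0,\Lambda^{-1})$, and apply the maximal inequality, as in [19]. With probability at least $1-e^{-x}$,
$$\mu_t^T(\Lambda+\langle\mu\rangle_t)^{-1}\mu_t\le2x+\log\det\big(I+\Lambda^{-1}\langle\mu\rangle_t\big)\quad\text{for all }t. \tag{33}$$

The choice $\Lambda=I$ gives $\mu_k^TS_k^{-1}\mu_k=O(\log k)$. By (32), $\sum_{t\le k}\|\hat z_t-z\|^2=O(\sqrt k\log k)$. Put $\Lambda_k=kzz^T+\sqrt k\,I$. The bound $\hat z_t\hat z_t^T\le2zz^T+2\|\hat z_t-z\|^2I$, together with (21) and (28), gives
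$$S_k\le O(\log k)\Lambda_k,\qquad \Lambda_k\le O(\log k)S_k.$$

Now apply (33) with $\Lambda=\Lambda_{2^i}/i$ and $x=2\log i$. By Borel–Cantelli, it holds for all large $i$. For $2^i\le k<2^{i+1}$ we have $\Lambda+\langle\mu\rangle_k\le O(1)S_k$, and the log-determinant is $O(\log i)$. Hence $\mu_k^TS_k^{-1}\mu_k=O(\ell_k)$. Since $\ell_k\sim k\rho_k^4$, equation (32) proves (b). ∎

## Appendix B: Proof of Theorem 2

### Information about $B$

For $\Delta\in\mathbb R^{n\times p}$, let $\varphi(\Delta)$ be the stack of $\varphi_0,\dots,\varphi_k$, computed from the realized inputs with $\Delta$ in place of $B$. Let $\Gamma_{[k]}$ be the covariance of $(\vartheta_0,\dots,\vartheta_k)$, and put $J_k^0(\Delta)=\varphi(\Delta)^T\Gamma_{[k]}^{-1}\varphi(\Delta)$.

**Lemma 6.** Let $B\in\mathcal B$. Almost surely on $\{\sup_t\|U_t\|<\infty\}$, uniformly over unit vectors $u$,
$$J_k^0(\mathcal I^{-1}\xi u^T)\le\nu_*\,u^TS_ku+\mathcal C(0)\sqrt{1+u^TS_ku}.$$

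*Proof.* Let $f=\mathcal O\mathcal I^{-1}\xi$, and let $f^{(t)}$ be $f$ delayed by $t$ steps. Then $\varphi(\mathcal I^{-1}\xi u^T)$ is the restriction to $[0,k]$ of $x=\sum_{t=0}^k(u^T\phi_t)f^{(t)}$. The left side is the maximum of $2w^Tx-w^T\Gamma w$ over $w$ supported on $[0,k]$. It is therefore at most
$$x^T\Gamma^{-1}x=\sum_{s,t=0}^k\iota_{s-t}\,(u^T\phi_s)(u^T\phi_t),\qquad \iota_h=f^T\Gamma^{-1}f^{(h)}.$$
The sequence $\iota_h$ is absolutely summable, and $\iota_0=\nu_*$. Applying Lemma 3 at each lag proves the claim. ∎

### Fluctuations of the Posterior

Give $B$ independent standard Gaussian entries. By Fubini's theorem, it suffices to prove Theorem 2 almost surely on $\{B\in\mathcal B\}$ under the joint law. By Lemma 2, we may assume $\nu_*>0$.

Let $\sigma_t$ be one of $\delta(t+1)^{-\beta}$ with $0<\beta<1/2$, $\rho_t^2$ or $r_t$. Put
$$s_k=\sum_{t\le k}\sigma_t,\qquad F_k=PS_kP/s_k,\qquad \mathcal T(Y)=Y-PYP.$$
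The sequence $s_k$ is regularly varying with positive index. The map $\mathcal T$ is an orthogonal projection for the Frobenius inner product $\langle\cdot,\cdot\rangle$.

**Lemma 7.** Let $\hat U_k$ be symmetric matrices computed from the data of the scheme up to time $k$. Let $q\ge2$ be an integer, and let $T_j\in[q^j,q^{j+1}]$ be stopping times for these data. Let $\mathcal E$ be the event that $B\in\mathcal B$, $\nu_*>0$, the sequences $U_k$ and $F_k$ are bounded, and $\hat U_k-U_*=O(\sqrt{\ell_k/s_k})$. Almost surely on $\mathcal E$, for every $\eta>0$,
$$\frac{s_k}{2\ell_k}\|\mathcal T(\hat U_k-U_*)\|_F^2\ge\nu_*\max_{u\perp z,\,\|u\|=1}\frac{u^TMu}{u^TF_ku+\eta}-\eta \tag{34}$$
holds at $k=T_j$ for infinitely many $j$.

*Proof. Step 1: the posterior.* Fix a rational $\eta_0>0$. For the analysis only, reveal at each time $t$ the matrix $\sqrt{\eta_0\sigma_t}\,B$ plus independent standard Gaussian noise. Let $\mathcal F_k$ be generated by these observations and the data of the scheme up to time $k$.

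Given $B$, the seed and the $\zeta_t$, causality makes $(\vartheta_t)_{0\le t\le k}\mapsto(y_t)_{0\le t\le k}$ a composition of shears. This map preserves Lebesgue measure. The likelihood is thus the $\mathcal N(0,\Gamma_{[k]})$ density at $y-\varphi(B)$, and $\varphi(B)$ is linear in $B$ with observed coefficients. Hence the law of $B$ given $\mathcal F_k$ is Gaussian, with some mean $\bar B_k$ and precision form
$$J_k(\Delta)=(1+\eta_0s_k)\|\Delta\|_F^2+J_k^0(\Delta).$$
The same is true at bounded stopping times. Gaussian tail bounds and Borel–Cantelli give $\|B-\bar B_k\|_F^2=O(\log k/s_k)$.

*Step 2: the largest posterior variance.* Let $\mathcal D_k$ be the derivative of $B\mapsto U_*(B)$ at $\bar B_k$, or zero if $\bar B_k\notin\mathcal B$. Put
$$d_k^2=\|\mathcal D_kJ_k^{-1}\mathcal D_k^*\|=\max_{\Delta\ne0}\frac{\|\mathcal D_k\Delta\|_F^2}{J_k(\Delta)}.$$
On $\mathcal E$, $\mathcal D_k$ converges to the derivative at $B$. Take $\Delta=\mathcal I^{-1}\xi u^T$ with a unit vector $u\perp z$. Lemma 1 gives $\|\mathcal D_k\Delta\|_F^2=\nu_*^2u^TMu+o(1)$. With $c=\|\mathcal I^{-1}\xi\|^2/\nu_*$, Lemma 6 then gives
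$$s_kd_k^2\ge\nu_*\max_{u\perp z,\,\|u\|=1}\frac{u^TMu}{u^TF_ku+c\eta_0}-o(1). \tag{35}$$
Thus $s_kd_k^2$ is eventually bounded away from zero on $\mathcal E$. It is also at most $\|\mathcal D_k\|^2/\eta_0$.

*Step 3: reduction to one Gaussian variable.* When $d_k>0$, choose an $\mathcal F_k$-measurable unit top eigenvector $Y_k$ of $\mathcal D_kJ_k^{-1}\mathcal D_k^*$. Fix its sign so that $\langle Y_k,U_*(\bar B_k)-\hat U_k\rangle\ge0$. Put
$$h_k=\mathcal D_k^*Y_k/d_k,\qquad Z_k=\langle h_k,B-\bar B_k\rangle.$$
Then $Z_k$ is standard Gaussian given $\mathcal F_k$. When $d_k=0$, put $h_k=0$.

On $\mathcal E$ we have $\|h_k\|_F^2=O(s_k)$, and Taylor's formula gives
$$\langle Y_k,U_*-\hat U_k\rangle\ge d_kZ_k-O(\log k/s_k).$$
Since $Y_k$ lies in the range of $\mathcal D_k$, it has the form $z(\bar B_k)e^T+e\,z(\bar B_k)^T$ with $e$ bounded. Hence $PY_kP\to0$, and
$$\|\mathcal T(\hat U_k-U_*)\|_F\ge d_kZ_k-o\big(\sqrt{\ell_k/s_k}\big). \tag{36}$$

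*Step 4: large values recur.* Fix $K>0$ and $\epsilon\in(0,1/3)$. Let
$$G_j=\{d_{T_j}>0,\ \|h_{T_j}\|_F^2\le Ks_{T_j}\}\in\mathcal F_{T_j}.$$
By regular variation, there is an integer $N\ge1$ such that $Ks_{q^{j+1}}/(\eta_0s_{q^{j+N}})\le\epsilon^2/2$ for all large $j$. Write $Z_{T_j}=Z_j'+Z_j''$, where
$$Z_j''=\langle h_{T_j},B-\bar B_{T_{j+N}}\rangle.$$
Then $Z_j'$ is $\mathcal F_{T_{j+N}}$-measurable.

On $G_j$, given $\mathcal F_{T_{j+N}}$, the variable $Z_j''$ is centered Gaussian with variance at most $\epsilon^2/2$. Thus $G_j\cap\{|Z_j''|>\epsilon\sqrt{2\log j}\}$ has conditional probability at most $2j^{-2}$ and occurs finitely often. On $G_j$, for large $j$,
$$\mathbb P\big(Z_j'\ge(1-2\epsilon)\sqrt{2\log j}\ \big|\ \mathcal F_{T_j}\big)\ge\mathbb P\big(\mathcal N(0,1)\ge(1-\epsilon)\sqrt{2\log j}\big)-2j^{-2}\ge\frac1j.$$

By Lévy's extension of the Borel–Cantelli lemma [22], adapted events occur infinitely often wherever their successive conditional probabilities have infinite sum. Apply it along $j=N,2N,\dots$. On the event that $G_j$ holds for all large $j$, we get $Z_{T_j}\ge(1-3\epsilon)\sqrt{2\log j}$ infinitely often.

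Let $K\to\infty$ and $\epsilon\to0$ along sequences. Since $\ell_{T_j}\sim\log j$, we obtain $\limsup_jZ_{T_j}/\sqrt{2\ell_{T_j}}\ge1$ almost surely on $\mathcal E$. With (35) and (36), this proves (34) for all $\eta\ge c\eta_0$. That conclusion does not involve the auxiliary observations, so it holds simultaneously for all rational $\eta_0$. ∎

### Schemes with a Prescribed Exploration Term

Take $\hat U_k=U_{k+1,*}$ and $T_j=2^j$. If $U_{k,*}\ge0$ has rank one and tends to $zz^T$, then $PU_{k,*}P=O(\|U_{k,*}-U_*\|^2)$.

For (a), take $\sigma_t=\delta(t+1)^{-\beta}$. We may assume that the left side of (18) is finite. Then $PU_{k,*}P=O(\ell_k/s_k)=o(\sigma_k)$, because $\beta<1/2$. Hence $F_k\to P$ and $\mathcal E$ holds. Letting $\eta\to0$ in (34) gives
$$\limsup_k\frac{s_k}{2\ell_k}\|U_{k,*}-U_*\|_F^2\ge\nu_*\|M\|,$$
which is (a).

For (b), take $\sigma_t=\rho_t^2$, so that $2\ell_k/s_k\sim\rho_k^2$. On the event $U_{k,*}-U_*=o(\rho_k)$, we have $PU_kP=o(\sigma_k)$, so $F_k\to0$ and $\mathcal E$ holds. The left side of (34) tends to zero, while its right side has a positive limit for small $\eta$. This event therefore has probability zero, which proves (b).

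### Arbitrary Schemes

Take $\sigma_t=r_t$ and $\hat U_k=U_{k+1}$, so that $2\ell_k/s_k\sim\frac43r_k^2$. We may assume that $U_k-U_*=O(r_k)$. Then $\mathcal E$ holds, and
$$\|U_{k+1}-U_*\|_F^2=\|PU_{k+1}P\|_F^2+\|\mathcal T(U_{k+1}-U_*)\|_F^2. \tag{37}$$
A scheme may vary its exploration, so we must find times at which both terms are large. Since $P$ depends on $B$, we define these times through an observable substitute.

Let $P_t$ be the projector onto the orthogonal complement of a top eigenvector of $U_t$. Put
$$n_t=\frac{\|P_tU_tP_t\|_F}{r_t},\qquad \bar n_k=\frac1{s_k}\sum_{t\le k}r_tn_t.$$
We have $P_t-P=O(r_t)$, and hence $P_tU_tP_t=PU_tP+O(r_t^2)$. Thus $n_t$ is bounded, and
$$n_t=\|PU_tP\|_F/r_t+o(1),\qquad \bar n_k\ge\|F_k\|_F-o(1). \tag{38}$$

Fix a rational $\eta>0$ and an integer $q\ge2$. Let $T_j$ be the first $k\in[q^j,q^{j+1})$ with $n_{k+1}\ge\bar n_k-\eta$, and let $T_j=q^{j+1}$ if there is none. This is a stopping time, because $U_{k+1}$ is known at time $k$.

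Note that $\bar n_{k+1}-\bar n_k=(r_{k+1}/s_{k+1})(n_{k+1}-\bar n_k)$. If the interval contains no such $k$, then $\bar n$ decreases across it by at least $\frac23\eta\log q-o(1)$. Once $\frac23\eta\log q>\sup_tn_t$, this is impossible for large $j$. Lemma 7 holds simultaneously for the countably many pairs $(\eta,q)$, so we may choose such a $q$ on each sample path.

Let $\varrho$ denote the maximum in (34). Then $0\le M\le\varrho(F_k+\eta P)$, so $\varrho\ge\|M\|_F/(\|F_k\|_F+\eta\sqrt p)$. Combining (34), (37) and (38) at the times $T_j$ gives
$$\limsup_k\frac{\|U_k-U_*\|_F^2}{r_k^2}\ge\inf_{x\ge0}\Big[\max\{x-\eta,0\}^2+\frac{4\nu_*\|M\|_F}{3(x+\eta\sqrt p)}\Big]-\frac43\eta.$$
As $\eta\to0$, the right side tends to
$$\min_{x>0}\Big[x^2+\frac{4\nu_*\|M\|_F}{3x}\Big]=3\Big(\frac23\nu_*\|M\|_F\Big)^{2/3}.$$
This proves (c). ∎
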